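# Sharp Exponential Thresholds for Imitating a Good Stochastic Expert with Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed and Schapire bounded the value lost by imitating a good expert in terms of the error of a classifier. For a stochastic expert this error need not vanish, even when the hypothesis class contains a Bayes-optimal classifier. We determine what such a class is worth to a passive apprentice facing unknown dynamics and arbitrarily many states. With $K$ actions, horizon $H$ and a finite class of subexponential log-size, imitating an exactly optimal expert takes $K^{(2+o(1))H}$ demonstrations in the worst case. If the expert's suboptimality exceeds $K^{-H}$ by an exponential factor, no number of demonstrations suffices. These are special cases of matching upper and lower bounds that give both exponents for every fixed, nondegenerate classification loss with finitely many labels. For two actions and $M$ labels, the best exponent for the number of demonstrations is $(\pi^2/5+o(1))/M^2$.

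## 1 Introduction

In *apprenticeship learning*, an apprentice watches an expert act in a Markov decision process (MDP) and tries to match the expert's value under an unknown reward. Syed & Schapire [1] analyzed an apprentice that trains one classifier per time step to predict the expert's action. For rewards in $[0,1]$ and classification error $\epsilon$, they showed that it loses at most $4\epsilon H^3+\Delta$, where $\Delta$ is the expert's suboptimality. They concluded that good experts can be imitated from fewer demonstrations.

Their illustration of this result suggests a stronger one. An optimal expert may choose at random between two optimal actions. Every classifier then errs half the time, so the bound is vacuous, but the best classifier is an optimal policy. One might therefore hope to replace the error by the *excess* error over the Bayes classifier, which more data can drive to zero. Failing that, one might hope that a better algorithm could exploit a class containing the Bayes classifier, or that a richer set of labels would help.

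We determine how far these improvements can go. Fix any classification loss with finitely many labels that satisfies a nondegeneracy condition, and suppose a finite hypothesis class contains the Bayes classifiers for it. The apprentice is passive, the dynamics are unknown, and the number of states is unrestricted. We compute two constants $U$ and $\Gamma$ from the loss and prove two results.

First, with unlimited data, an expert of suboptimality $\Delta$ can be followed for $\ln(1/\Delta)/U$ steps. Second, if the log-size of the class is subexponential, then $m$ demonstrations from an optimal expert let it be followed for $(\ln m)/\Gamma$ steps. Both statements hold up to $o(H)$ steps. In both cases every apprentice can be forced to lose essentially all later reward.

For ordinary classification, $U=\ln K$ and $\Gamma=2\ln K$. The reduction of [1] thus needs exponentially many demonstrations, and yet no algorithm has a better exponent. More labels lower the exponent but never make it zero. With two actions, a third label reduces $4^H$ to about $1.48^H$.

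## 2 Related Work

Ross & Bagnell [2] showed that error $\epsilon$ can cost order $\epsilon H^2$. Rajaraman *et al.* [3] gave minimax rates that grow with the number of states. Foster *et al.* [4] obtained polynomial rates when the class contains the expert's entire action distribution, and Rohatgi *et al.* [6] allowed it to be misspecified at the price of a non-vanishing error. Joshi *et al.* [5] proved fast rates for good experts in one-step problems with a known reward class. Our class only has to say in which of finitely many regions the action distribution lies.

The closest results are lower bounds for passive imitation. Sekhari *et al.* [7] and Sriraman *et al.* [8] proved exponential bounds for noisy demonstrations, where the benchmark is a noiseless policy. Our benchmark is the demonstrator itself, which in Theorem 2 is optimal. Zhang *et al.* [9] showed that when the class contains a policy as good as the expert, the sample size must grow with the density ratio between the two. For the Bayes classifier this ratio is at most $K^H$, and our lower bound is the square of that. Viano *et al.* [10] proved hardness when only a value function is realizable. To our knowledge, neither the exponent $2\ln K$ nor a formula for general losses was known.

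Several of our tools are borrowed. Threshold labels come from Probing [11], and the geometry of the regions from property elicitation [12]. Our radius is the zero-rate sphere-packing exponent of channel coding [13]. The upper bound uses reverse information projections [14] and a form of defensive forecasting [15]. The lower bounds use approachability [16] and hide structure in a very large state space, as in [17].

## 3 Preliminaries

The MDP has horizon $H$, a countable state space $\mathcal S$, a set $\mathcal A$ of $K\ge2$ actions, and rewards $R(s)\in[0,1]$. The value $V(\pi)$ is the expected total reward of $s_1,\dots,s_H$, and $\Delta_\pi=V(\pi^*)-V(\pi)$ for an optimal policy $\pi^*$. The expert plays the distribution $\pi^E_t(s)$ in state $s$ at time $t$. Its state-action distribution at time $t$ is $D^E_t$.

An *apprentice* receives $m\ge1$ independent expert trajectories and outputs a policy $\pi^A$, which may be randomized and depend on the history. It does not know the initial distribution, transitions or rewards, and we place no limit on its computation. Its *gap* is $V(\pi^E)-V(\pi^A)$, which is at most $\Delta_{\pi^A}$. Subscripts $E$ and $A$ indicate which policy generates a trajectory.

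Let $\delta_t(s,a)\in[0,H]$ be the value lost by playing $a$ in $s$ at time $t$ and acting optimally afterwards. By telescoping, for every policy $\pi$ and integer $0\le T\le H$,

$$\Delta_\pi=\mathbb E_\pi\sum_{t\le H}\delta_t(s_t,a_t)\le H-T+\mathbb E_\pi\sum_{t\le T}\delta_t(s_t,a_t).\tag{1}$$

Throughout, $K$ and the loss are fixed while $H$ grows. Constants, $o(\cdot)$ terms and the meaning of "large $H$" depend only on the loss and on the tolerance ($\tau$ or $\gamma$) in the statement.

## 4 Details of the Reduction and Its Exponents

A reduction is specified by a finite label set $\mathcal Y$ and a loss $\ell:\mathcal Y\times\mathcal A\to[0,1]$. For an action distribution $p$, let

$$\mathrm{reg}(p,y)=\mathbb E_{a\sim p}\,\ell(y,a)-\min_{y'}\mathbb E_{a\sim p}\,\ell(y',a).$$

The *cell* of $y$ is the polytope $C_y=\{p:\mathrm{reg}(p,y)=0\}$. The *excess loss* of a classifier $h:\mathcal S\to\mathcal Y$ at time $t$ is $\mathbb E_{s\sim D^E_t}\,\mathrm{reg}(\pi^E_t(s),h(s))$. A *tie* is a nonempty set of labels whose cells have a common point.

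**Assumption 1.** *The apprentice knows a finite class $\mathcal H$ that contains, for each $t$, a classifier $h^*_t$ with $\pi^E_t(s)\in C_{h^*_t(s)}$ for all $s$.*

The following nondegeneracy condition on the loss is in force throughout.

**Assumption 2.** *Every cell is nonempty and has an action to which all its members give positive probability. The cells of every tie have a common point of full support.*

For a compact set $C$ of action distributions, define

$$\mathrm{far}(q,C)=\max_{p\in C}\mathrm{KL}(q\|p),\qquad \mathrm{near}(q,C)=\min_{p\in C}\mathrm{KL}(q\|p),\qquad \mathrm{rad}(C)=\min_q\mathrm{far}(q,C).$$

Let

$$U=\max_y\mathrm{rad}(C_y),\qquad W=\max_{\text{ties }I}\mathrm{rad}\Big(\bigcup_{y\in I}C_y\Big),$$

$$F(\beta)=\max_y\min_q\big[(1+\beta)\,\mathrm{far}(q,C_y)-\beta\,\mathrm{near}(q,C_y)\big],\qquad 0\le\beta\le1.$$

Then $0<U<\infty$ and $U\le W\le\infty$. The function $\mathrm{far}(\cdot,C_y)$ is bounded on the set where it is finite, so $F$ is continuous. It is also nondecreasing, with $F(0)=U$ and $F(1)\le2U$. Hence there is a unique $\Gamma\in[U,\min(2U,W)]$ with

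$$\Gamma=F(1-\Gamma/W),$$

where $\Gamma/\infty=0$.

**Proposition 1.**

*(a) For the zero-one loss with $\mathcal Y=\mathcal A$, we have $U=\ln K$ and $\Gamma=2\ln K$.*

*(b) If $K=2$, then $\Gamma=2/(1/U+1/W)$.*

*(c) If $K=2$, the infimum of $\Gamma$ over losses with at most $M$ labels is $(\pi^2/5+o(1))/M^2$ as $M\to\infty$.*

*Proof.* (a) The cell $C_y$ contains the point mass on $y$, so this point mass is the only $q$ with $\mathrm{far}(q,C_y)<\infty$. It has $\mathrm{far}=\ln K$ and $\mathrm{near}=0$. All cells contain the uniform distribution, so $W=\infty$.

(b) Identify distributions with points of $[0,1]$, so that a cell is an interval $C=[a,b]$. For $q>b$,

$$\mathrm{far}(q,C)-\mathrm{near}(q,C)=\mathrm{KL}(q\|a)-\mathrm{KL}(q\|b)\ge\mathrm{KL}(b\|a)=\mathrm{far}(b,C).$$

Thus $b$ is at least as good as $q$ in the definition of $F$. The case $q<a$ is symmetric. Since $\mathrm{near}$ vanishes on $C$, we get $F(\beta)=(1+\beta)U$, and solving for $\Gamma$ gives the claim.

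(c) Any thresholds $0<c_1<\dots<c_{M-1}<1$ are realized by an affine rescaling of $\ell(y,a)=\sum_{j<y}(c_j-a)$, where $a\in\{0,1\}$. Measure widths in the coordinate $\arcsin\sqrt p\in[0,\pi/2]$, and fix a small $\eta>0$. By Taylor expansion, an interval of width $x\to0$ that stays away from both ends has radius $(1+o(1))x^2/2$.

Within $[\eta,\pi/2-\eta]$, some cell covers at least a $1/M$ fraction, and some two adjacent cells cover at least a $1/\lceil M/2\rceil$ fraction. Letting $\eta\to0$ gives

$$U\ge(1-o(1))\frac{\pi^2}{8M^2},\qquad W\ge(1-o(1))\frac{\pi^2}{2M^2}.$$

To attain both bounds, use cells of width $x/4$ within $\eta$ of the ends and of width $x$ elsewhere. An interval of width $x'$ on one side of $1/2$ has radius at most $4x'^2$: take $q$ to be its outer endpoint and use $\mathrm{KL}(q\|p)\le(p-q)^2/(p(1-p))$. So the narrow cells do not determine $U$ or $W$. Now let $\eta\to0$ and apply (b). $\square$

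For example, the thresholds $1/5$ and $4/5$ give $U=\ln(5/4)$, $W=\ln5$ and $e^\Gamma\approx1.48$.

## 5 Threshold for the Expert's Suboptimality

Our first theorem describes what becomes of the guarantee in [1] when error is replaced by excess loss.

**Theorem 1.**

*(a) Let $q_y$ attain $\mathrm{rad}(C_y)$. For every $\tau>0$ there is $\kappa>0$ such that the following holds for large $H$ and all integers $0\le T\le H$. If $h_1,\dots,h_H$ have excess loss at most $\epsilon$, then the policy $\pi^A_t(s)=q_{h_t(s)}$ satisfies*

$$\Delta_{\pi^A}\le H-T+e^{UT+\tau H}(\Delta_{\pi^E}+\epsilon)+e^{-\kappa H}.$$

*(b) Fix $0<\gamma<U$. For every $m$, every $\Delta\in(0,1]$ and every apprentice, there is an instance satisfying Assumption 1, with $|\mathcal H|=1$ and $\Delta_{\pi^E}\le\Delta$, on which the expected gap is at least*

$$H-\frac{\ln(1/\Delta)}{\gamma}-o(H).$$

*The instance has deterministic transitions and a finite state space whose size depends on $H$ and $m$.*

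In part (b) the apprentice is handed the Bayes classifier. Even so, an expert whose suboptimality is only polynomially small can leave it with a vanishing fraction of the expert's value.

We need three lemmas, all of which are used again in Section 6. The first transfers probabilities from the expert to the apprentice.

Fix $\tau>0$, and consider a policy that draws each of its first $T$ actions from a distribution in a fixed finite list. Suppose the history $(s_1,a_1,\dots,s_t)$ determines a nonnegative *charge* for step $t$, bounded by a constant, and whether the step is *sound*. At a sound step, we require that the distribution $q$ in use has $\mathrm{KL}(q\|\pi^E_t(s_t))$ at most the charge plus $\tau$. Let $L_t$ be the total charge of the first $t$ steps.

**Lemma 1.** *There is a constant $\kappa>0$ with the following properties.*

*(a) If $\mathcal E$ is an event determined by $(s_1,a_1,\dots,s_t)$ on which all steps before $t$ are sound, then*

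$$\Pr\nolimits_A(\mathcal E)\le e^{2\tau H}\,\mathbb E_E[e^{L_{t-1}}\mathbf 1_{\mathcal E}]+e^{-\kappa H}.$$

*(b) If $L_T\le L$ always, then*

$$\Delta_{\pi^A}\le H-T+e^{L+2\tau H}\Delta_{\pi^E}+H^2\big(\Pr\nolimits_A(\text{some step }t\le T\text{ is unsound})+e^{-\kappa H}\big).$$

*Proof.* Let $\Lambda_t$ be the sum, over sound steps $j\le t$, of the log-ratio of the apprentice's probability of $a_j$ to the expert's. Under the apprentice each summand is bounded by a constant, because the list is finite and the divergence is bounded. The conditional means sum to at most $L_t+\tau H$. Azuma's inequality gives

$$\Pr\nolimits_A(\Lambda_t>L_t+2\tau H)\le e^{-\kappa H}.$$

On histories whose steps are all sound, $e^{\Lambda_t}$ is the likelihood ratio of the two policies. This proves (a).

For (b), apply (1). On the event that all steps are sound and $\Lambda_T\le L+2\tau H$, change measure to the expert. Off this event, bound $\sum_t\delta_t$ by $H^2$. $\square$

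The second lemma supplies the randomization for our hard experts. For $\zeta\in(0,1)$ write $p^\zeta(a)=\max(p(a),\zeta)$. For a finite set $X$ of action distributions, let

$$\mathrm{far}_\zeta(q,X)=\max_{p\in X}\sum_aq(a)\ln\frac{q(a)}{p^\zeta(a)}.$$

**Lemma 2.** *Let $C$ be a nonempty compact convex set of fully supported distributions, let $\beta\in[0,1]$, and put*

$$v_\zeta=\min_q\big[(1+\beta)\,\mathrm{far}_\zeta(q,X)-\beta\,\mathrm{near}(q,C)\big].$$

*There are a distribution $\rho$ on $X$, a point $c\in C$ and a fully supported distribution $q$ such that $g(a)=\exp(\mathbb E_{p\sim\rho}\ln p^\zeta(a))$ satisfies*

$$\ln\frac{q(a)}{g(a)}+\beta\ln\frac{c(a)}{g(a)}=v_\zeta\quad\text{for every }a.$$

*As $\zeta\downarrow0$, $v_\zeta$ converges to the same minimum with $\mathrm{far}$ in place of $\mathrm{far}_\zeta$.*

*Proof.* The function

$$\sum_aq(a)\big[\ln q(a)-(1+\beta)\,\mathbb E_{p\sim\rho}\ln p^\zeta(a)+\beta\ln c(a)\big]$$

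is continuous, convex in $q$ and concave in $(\rho,c)$, and its min-max value is $v_\zeta$. By the minimax theorem, some $(\rho,c)$ makes its minimum over $q$ equal to $v_\zeta$. The minimizer is $q=e^{v_\zeta}g^{1+\beta}c^{-\beta}$, which is the identity claimed. The last statement holds because the minima of an increasing family of continuous functions on a compact set converge to the minimum of their limit. $\square$

We apply this with $X$ a set of vertices of cells. By convexity of the divergence, $\mathrm{far}$ is the same for a polytope and for its vertex set.

The third lemma lets us hide the state. A *tagged family* is a random choice $\omega$ of an MDP and an expert on a fixed finite state set, in which no episode can visit a state twice. Each state carries a *tag* from a fixed finite set. For each $\omega$ and $t$, some map from tags to labels must be a Bayes classifier on the states that can occur at time $t$. A *blind* apprentice sees only tags and actions, both in the demonstrations and in its own episode.

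**Lemma 3.** *Suppose every blind apprentice has expected gap at least $G$ on a tagged family. Then every apprentice has expected gap at least $G-1$ on some instance satisfying Assumption 1. The reachable part of this instance consists of disjoint copies of one member of the family, and $\mathcal H$ consists of the tag-to-label maps that the family uses.*

*Proof.* Draw $\omega$, take $H(m+1)^2$ copies of its MDP, and start each episode in a uniformly random copy. Number all the states by a uniformly random bijection, and present a state as the pair (tag, number). At state-time pairs that cannot occur, let the expert play any distribution in the prescribed cell.

With probability at least $1-1/(2H)$, the $m$ demonstrations and the apprentice's episode use different copies. Conditionally on this event, each number encountered is uniform among those not yet seen, whatever else has happened. A blind apprentice can therefore simulate the given one by generating the numbers itself. The complementary event changes the average gap by at most $1$. Some choice of $\omega$ and numbering attains the average. $\square$

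*Proof of Theorem 1.* (a) As $\eta\downarrow0$, the compact sets $\{p:\mathrm{reg}(p,y)\le\eta\}$ decrease to $C_y$. So for some constant $\eta>0$,

$$\mathrm{reg}(p,y)\le\eta\quad\Longrightarrow\quad\mathrm{KL}(q_y\|p)\le\mathrm{far}(q_y,C_y)+\tau.\tag{2}$$

Charge $U$ per step, and call step $t$ sound if $\mathrm{reg}(\pi^E_t(s_t),h_t(s_t))\le\eta$. By Lemma 1(a) and Markov's inequality, the apprentice's first unsound step is $t$ with probability at most $e^{UT+2\tau H}\epsilon/\eta+e^{-\kappa H}$. Apply Lemma 1(b), absorb the polynomial factors, and rescale $\tau$ and $\kappa$.

(b) Let $X$ be the vertex set of a cell of radius $U$. Lemma 2 with $\beta=0$ and small $\zeta$ gives $\rho$ with $\sum_ag(a)\le e^{-\gamma}$. Put $\xi=H^{2/3}$ and $T=\lceil(\ln(1/\Delta)+2\xi)/\gamma\rceil$. We may assume $T<H$, since otherwise an instance with constant rewards suffices.

The initial state is a sequence $p_1,\dots,p_H$ drawn independently from $\rho$. Each transition appends the action to the state, and the expert plays $p_t$ at time $t$. There is a single tag. All rewards are $1$, except that they are $0$ after time $T$ if

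$$\prod_{t\le T}p^\zeta_t(a_t)\le e^\xi\prod_{t\le T}g(a_t).\tag{3}$$

Summing over action sequences shows that the expert satisfies (3) with probability at most $e^{\xi-\gamma T}\le\Delta e^{-\xi}$. Hence $V(\pi^E)\ge H-\Delta$.

A blind apprentice's actions are independent of $p_1,\dots,p_T$. Given those actions, the variables $\ln p^\zeta_t(a_t)$ are independent and bounded, with means $\ln g(a_t)$. By Hoeffding's inequality, (3) holds with probability $1-o(1)$, so the apprentice's expected value is at most $T+o(H)$. Lemma 3 completes the proof. $\square$

## 6 Threshold for the Number of Demonstrations

Our main theorem shows that an exactly optimal expert does not remove the exponential cost, and it identifies that cost.

**Theorem 2.**

*(a) For every $\tau>0$ there is $\kappa>0$ such that the following holds for large $H$ and all integers $0\le T\le H$. Under Assumption 1, if $m\ge(1+\ln|\mathcal H|)\,e^{\Gamma T+\tau H}$, then some apprentice achieves*

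$$\mathbb E\,\Delta_{\pi^A}\le H-T+e^{\Gamma T+\tau H}\Delta_{\pi^E}+e^{-\kappa H}.$$

*(b) Fix $0<\gamma<\Gamma$. For every $m$ and every apprentice, there is an instance satisfying Assumption 1, with $|\mathcal H|=O(1)$ and an optimal expert, on which the expected gap is at least*

$$H-\frac{\ln m}{\gamma}-o(H).$$

*The instance has deterministic transitions and a finite state space whose size depends on $H$ and $m$.*

In particular, let $m=e^{(r+o(1))H}$, and allow classes with $\ln|\mathcal H|\le d_H$, where $d_H\to\infty$ subexponentially. Then for optimal experts

$$\frac{\text{minimax expected gap}}{H}\longrightarrow\max\Big(0,\,1-\frac r\Gamma\Big),$$

and the gap is exponentially small when $r>\Gamma$. Empirical risk minimization has excess loss of order $m^{-1/2}$, so Theorem 1(a) already achieves the exponent $2U$. This is optimal for the zero-one loss, and Theorem 2(a) improves on it whenever $W<\infty$.

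For intuition about the factor of two, take two actions and the zero-one loss. In some episodes, the *decoys*, the expert always plays the predicted action. In the others it flips coins. An apprentice that follows the classifier for $T$ steps in an episode of the second kind reaches states that the expert reaches with probability about $2^{-T}$. The demonstrations that get there look exactly like decoys. If the decoys now flip a coin while these rare episodes take the only safe action, the apprentice must detect a bias of order $2^{-T}$. That takes about $4^T$ samples.

In general the apprentice passes through two phases. In the first it can identify the expert's cell. In the second it can only identify a tie containing the expert's label. The next lemma shows that this weaker information can be learned at a fast rate. Distances are Euclidean.

**Lemma 4.** *Under Assumption 1, from $n$ samples of $D^E_t$ one can compute a map $f_t$ from states to action distributions such that*

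$$\mathbb E\,\mathrm{dist}^2\big(f_t(s),C_{h^*_t(s)}\big)\le\frac{8\ln|\mathcal H|}{n},$$

*where the expectation is over the samples and a fresh $s\sim D^E_t$.*

*Proof.* Process the samples in order, keeping weights $w(h)$ that start at $1/|\mathcal H|$. The current forecast $f(s)$ minimizes $\sum_hw(h)\,\mathrm{dist}^2(x,C_{h(s)})$ over $x\in\mathbb R^K$. Let $v_h$ be the vector from $f(s)$ to its projection on $C_{h(s)}$. The gradient vanishes at the minimum, so $\sum_hw(h)v_h=0$. In particular $f(s)$ is an average of the projections, and so is a distribution.

On the sample $(s,a)$, multiply $w(h)$ by $1+r_h$, where $r_h=\frac14\langle v_h,e_a-f(s)\rangle$ and $e_a$ is the point mass on $a$. The total weight stays $1$. Also $|r_h|\le1/2$ and $r_h^2\le\|v_h\|^2/8$.

For $h=h^*_t$, the expert's distribution lies in the convex set $C_{h(s)}$, so $\mathbb E[r_h\mid s]\ge\|v_h\|^2/4$. Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, the quantity $\ln w(h^*_t)$ gains at least $\mathbb E\|v_{h^*_t}\|^2/8$ in expectation in each round. Its total gain is at most $\ln|\mathcal H|$. Let $f_t$ be the average of the $n$ forecasts, and use convexity of the squared distance. $\square$

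We now define the apprentice for part (a). Let $\beta=1-\Gamma/W$. For each label $y$, let $q_y$ now attain the inner minimum in $F(\beta)$, and let $c_y\in C_y$ attain $\mathrm{near}(q_y,C_y)$. Write $\mathrm{far}_y=\mathrm{far}(q_y,C_y)$ and $\mathrm{near}_y=\mathrm{near}(q_y,C_y)$. Then

$$(1-\beta)\,\mathrm{far}_y+\beta\,(2\,\mathrm{far}_y-\mathrm{near}_y)\le\Gamma.\tag{4}$$

First-order optimality of $c_y$ gives $\mathbb E_{a\sim p}[q_y(a)/c_y(a)]\le1$ for all $p\in C_y$, with $0/0=0$. By compactness we can choose $\eta>0$ so that (2) holds for these $q_y$, and also

$$\mathrm{reg}(p,y)\le\eta\quad\Longrightarrow\quad\mathbb E_{a\sim p}[q_y(a)/c_y(a)]\le1+\tau.\tag{5}$$

Again by compactness, we can choose $\eta'>0$ so that the cells within distance $\eta'$ of any distribution form a tie. Split the demonstrations into $H$ batches of size $n=\lfloor m/H\rfloor$.

*First phase.* The apprentice keeps a *tally* $z$ of how often each label-action pair $(y,a)$ has occurred in the episode. With tally $z$ in state $s$, it computes $y=h_z(s)$, plays $q_y$, and is charged $\mathrm{far}_y$. The tally determines three sums over the past steps:

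$$L(z)=\sum\mathrm{far}_y,\qquad \bar J(z)=\sum\mathrm{near}_y,\qquad J(z)=\sum\ln\frac{q_y(a)}{c_y(a)}.$$

Before each step of this phase, the apprentice *quits* if $|J(z)-\bar J(z)|>\tau H$. Otherwise, it moves permanently to the second phase if $2L(z)-\bar J(z)>\Gamma T$.

This bookkeeping can also be run along a demonstration, using the expert's actions. For a tally $z$ of $t-1$ pairs, the classifier $h_z\in\mathcal H$ minimizes the empirical loss at time $t$ over those demonstrations of batch $t$ that take step $t$ in the first phase with tally $z$. This defines the classifiers by induction on $t$. A first-phase step is sound if $\mathrm{reg}(\pi^E_t(s),h_z(s))\le\eta$.

*Second phase.* Let $f_t$ be given by Lemma 4 on batch $t$, and let $I$ be the tie of labels whose cells are within $\eta'$ of $f_t(s)$. The apprentice plays a fixed distribution attaining $\mathrm{rad}(\bigcup_{y\in I}C_y)$ and is charged $W$. The step is sound if $h^*_t(s)\in I$.

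After quitting, or after step $T$, the apprentice plays a fixed action. Steps after quitting are unsound and have charge zero.

**Lemma 5.** *Suppose $\epsilon_0=(\ln|\mathcal H|+H)/n\le e^{-\Gamma T-10\tau H}$ and $H$ is large. Let $b_z$ be the probability that an expert trajectory takes an unsound first-phase step with tally $z$. Except with probability $\mathrm{poly}(H)e^{-H}$ over the demonstrations,*

$$e^{L(z)}b_z\le e^{-3\tau H}\quad\text{for all }z.$$

*Proof.* Let $\mu_z$ be the probability that an expert trajectory takes a first-phase step with tally $z$, and let $t$ be the time of that step. Condition on the batches before $t$. The loss difference between any $h$ and $h^*_t$, multiplied by the indicator of this event, lies in $[-1,1]$ and has second moment at most $\mu_z$. There are polynomially many tallies. Bernstein's inequality, a union bound and Markov's inequality give, with the stated probability,

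$$b_z=O\big(\sqrt{\mu_z\epsilon_0}+\epsilon_0\big)\quad\text{for all }z.\tag{6}$$

We need only consider tallies that pass both checks. Since $\bar J\le L$, these satisfy $\bar J\le L\le2L-\bar J\le\Gamma T$, and so $e^{J(z)}\epsilon_0\le e^{-9\tau H}$.

Let $\Phi_t=\sum_z\mu_ze^{J(z)}$, summed over tallies of $t-1$ pairs, so that $\Phi_1=1$. Using (5) on sound steps and the boundedness of $q_y/c_y$ on unsound ones, and then (6),

$$\Phi_{t+1}\le(1+\tau)\Phi_t+O\Big(\sum_ze^{J(z)}b_z\Big)\le(1+\tau)\Phi_t+\mathrm{poly}(H)\,e^{-4\tau H}\big(1+\sqrt{\Phi_t}\big).$$

For large $H$, the quantity $\max(1,\Phi_t)$ therefore grows by a factor of at most $1+2\tau$ per step. So $\Phi_t\le e^{2\tau H}$, and hence $\mu_z\le e^{3\tau H-\bar J(z)}$. Substituting into (6),

$$e^{L(z)}b_z=O\Big(\sqrt{e^{2L(z)-\bar J(z)+3\tau H}\epsilon_0}+e^{L(z)}\epsilon_0\Big)=O(e^{-3.5\tau H}).\qquad\square$$

For the lower bound, we need a schedule that forces both phases on every action sequence. A *mode* is a tuple $(\rho,c,q,g)$ produced by Lemma 2. A *schedule* chooses the mode of each step as a function of the earlier actions. For an action sequence $\bar a$, we write $g(\bar a)$, $c(\bar a)$ and $q(\bar a)$ for the products of the corresponding values along $\bar a$.

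**Lemma 6.** *Fix $0<\gamma<\Gamma$. There are constants $\zeta$, $B=\ln(1/\zeta)$ and $k$, a label $y_0$, a tie $I$ whose cells have a common point $o$ with $\min_a o(a)\ge\zeta$, and the following modes:*

- *one early mode, in which $c$ and the support of $\rho$ lie in $C_{y_0}$;*
- *$k+1$ late modes, in which $c=o$ and $\rho$ is supported on $\bigcup_{y\in I}C_y$.*

*For every $Z^*>0$ there is a schedule of length $T=\lceil(Z^*+2B)/\gamma\rceil$ that never returns to the early mode after leaving it, and satisfies:*

*(i) $\sum_{\bar a}g(\bar a)\le e^{-Z^*}$, summed over sequences of length $T$;*

*(ii) for each $t<T$, $\sum_{\bar a}g(\bar a)^2/c(\bar a)\le e^{kB-Z^*}$, summed over sequences of length $t$ that are followed by a late mode.*

*Proof.* We have $F(1-\gamma/W)\ge\Gamma>\gamma$. By continuity, there are finite $w$ and $w'$ with $\gamma<w<w'<W$ such that $\beta=1-\gamma/w$ satisfies $F(\beta)>\gamma$.

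Let $y_0$ attain $F(\beta)$, and let $c^\circ\in C_{y_0}$ have full support. Replacing $C_{y_0}$ by $C=(1-\nu)C_{y_0}+\nu c^\circ$ raises $\mathrm{near}$ by at most $-\ln(1-\nu)$. Take $\nu$ small and then $\zeta$ small. Lemma 2, applied to the vertices of $C_{y_0}$ and to $C$, gives an early mode with

$$\ln(q/g)+\beta\ln(c/g)\ge\gamma\quad\text{at every action}.\tag{7}$$

Let $I$ attain $W$, and let $o$ be a fully supported common point of its cells. Let $X$ consist of $o$ and the vertices of these cells. Take $\zeta$ small enough that also $\zeta\le\min_ao(a)$ and $\min_q\mathrm{far}_\zeta(q,X)\ge w'$. Since $\mathrm{far}_\zeta(q,X)\ge\mathrm{KL}(q\|o)$, Lemma 2 with $C=\{o\}$ gives, for every $\lambda\in[0,1]$, a mode with

$$\ln(q/g)+\lambda\ln(c/g)\ge w'\quad\text{at every action}.\tag{8}$$

Put $k=\lceil B/(w'-w)\rceil$. The late modes are those with $\lambda\in\{0,1/k,\dots,1\}$.

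Along an action sequence, define

$$L=\ln\frac{q(\bar a)}{g(\bar a)},\qquad D=\ln\frac{c(\bar a)}{g(\bar a)},\qquad Z=L+D.$$

Use the early mode until $Z\ge Z^*$ or $T$ steps have passed, and let $t_1$ be the number of steps this takes. One step raises $Z$ by at most $2B$, so $Z_{t_1}\le Z^*+2B$. By (7), $(1-\beta)L_{t_1}+\beta Z_{t_1}\ge\gamma t_1$. Hence

$$L_{t_1}\ge wt_1-\frac w\gamma\,\beta\,(Z^*+2B).\tag{9}$$

After time $t_1$, let $L'$ and $D'$ be the changes in $L$ and $D$ since $t_1$, and define

$$\varphi(x)=\frac1k\sum_{j=0}^{k-1}\min(0,x+jB).$$

Use the late mode whose $\lambda$ is the right derivative of $\varphi$ at the current $D'$. A late step changes $D'$ by some $x$ with $|x|\le B$. At most one summand of $\varphi$ changes slope during this move, so $\varphi(D')$ increases by at least $\lambda x-B/k$. By (8), $L'+\varphi(D')$ gains at least $w$ per step. Since $\varphi(0)=0$ and $\varphi(x)\le\min(0,x+kB)$, at every time $t\ge t_1$ we have

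$$L'\ge w(t-t_1),\qquad L'+D'\ge-kB.$$

The first inequality and (9) give

$$L_T\ge\frac w\gamma\big(\gamma T-\beta(Z^*+2B)\big)\ge Z^*.$$

The second gives $Z\ge Z^*-kB$ before every late step. Finally, $g(\bar a)=q(\bar a)e^{-L}$ and $g(\bar a)^2/c(\bar a)=q(\bar a)e^{-Z}$, and $q$ sums to $1$ over sequences of any fixed length. This proves (i) and (ii). $\square$

*Proof of Theorem 2.* (a) After rescaling $\tau$, we may assume the hypothesis of Lemma 5. We first show that the total charge is at most $\Gamma(T+1)$.

If the second phase is never entered, the charge before the last first-phase step is at most $\Gamma T$, and that step costs at most $\Gamma$ by (4). This covers the case $W=\infty$, where $\beta=1$ and (4) keeps $2L-\bar J\le\Gamma T$ for all $T$ steps.

Otherwise $1-\beta=\Gamma/W>0$, and the second phase begins after some $t_1$ steps. Summing (4) and using $2L-\bar J>\Gamma T$ gives

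$$(1-\beta)L_{t_1}+\beta\,\Gamma T\le\Gamma t_1.$$

Adding $(1-\beta)W(T-t_1)=\Gamma(T-t_1)$ and dividing by $1-\beta$ gives $L_T\le\Gamma T$.

Next, the apprentice's first unsound step can arise in three ways.

1. *It quits.* Under the apprentice, $J-\bar J$ is a martingale with bounded increments. By Azuma's inequality, quitting has exponentially small probability.
2. *The step is in the first phase.* By Lemmas 1(a) and 5, this has probability at most $\mathrm{poly}(H)(e^{-\tau H}+e^{-\kappa H})$, outside an exponentially unlikely set of demonstrations.
3. *The step is in the second phase.* Then $\mathrm{dist}(f_t(s_t),C_{h^*_t(s_t)})>\eta'$. By Lemma 4, this has expected probability $O(\epsilon_0)$ under the expert. By Lemma 1(a), its expected probability under the apprentice is $O(e^{\Gamma T+2\tau H}\epsilon_0)+e^{-\kappa H}$ for each $t$.

All three probabilities are exponentially small, so Lemma 1(b) proves (a).

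(b) Put $\xi=H^{2/3}$ and $Z^*=\ln m+3\xi$, and take the schedule of Lemma 6. Then $T=(\ln m)/\gamma+o(H)$, and we may assume $T<H$. We construct a tagged family.

*The family.* The parameter $\omega$ consists of independent draws of two kinds. For each $t\le T$ and each late mode $\lambda$, it contains a distribution $p_{t,\lambda}$ drawn from that mode's $\rho$. For each $t>T$, it contains a uniformly random action $a^*_t$.

The initial state contains independent draws $x_1,\dots,x_T$ from the early mode's $\rho$. It also contains an independent bit that makes the episode a decoy with probability $1/H$. Each transition appends the action to the state.

Let $p_t=x_t$ if step $t$ is early, and $p_t=p_{t,\lambda}$ if it is in late mode $\lambda$. An episode is *live* after $t$ steps if it is not a decoy and

$$\prod_{i\le j}p^\zeta_i(a_i)\le e^\xi\,g(a_1,\dots,a_j)\quad\text{for all }j\le t.$$

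At step $t\le T$, the tag is the current mode. The expert plays $p_t$ if the episode is live, and the mode's $c$ otherwise.

An episode that is live after $T$ steps is tagged *locked* from then on, and the expert plays $a^*_t$. Any other episode gets the early tag from then on, and the expert plays the early $c$. All rewards are $1$, except that a wrong action in a locked state makes all later rewards $0$.

The expert has value $H$ and is therefore optimal. A Bayes classifier at time $t$ maps the early tag to $y_0$. It maps the late tag $\lambda$ to a label in $I$ whose cell contains $p_{t,\lambda}$, and this cell also contains $o$. It maps the locked tag to a label whose cell contains the point mass on $a^*_t$. Thus $|\mathcal H|\le|\mathcal Y|^{k+3}$.

*The demonstrations reveal almost nothing.* Fix $\omega$. For a sequence $\bar a$ of length at most $T$, let $P(\bar a)$ be the probability that the expert begins with $\bar a$. Let $P^{\rm live}(\bar a)$ be the probability that it does so and is then live. The decoys and the definition of liveness give

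$$P(\bar a)\ge c(\bar a)/H,\qquad P^{\rm live}(\bar a)\le e^\xi g(\bar a).\tag{10}$$

By Lemma 6(i), the probability that any demonstration becomes locked is at most $me^{\xi-Z^*}=o(1)$.

Define a reference law $P_0$ for tags and actions as follows. At early steps it has the same conditional action probabilities as $P$. These do not depend on $\omega$, because early steps precede all late ones. At late steps it draws from $o$. After time $T$ it uses the early tag and the early $c$.

At a late step following $\bar a$, the true conditional law of the action is $(1-x)o+xp_{t,\lambda}$, where $x=P^{\rm live}(\bar a)/P(\bar a)$. Its KL divergence from $o$ is at most its $\chi^2$ divergence, which is at most $x^2/\zeta$. By the chain rule, (10) and Lemma 6(ii), the divergence of $P$ from $P_0$ on the first $T$ actions is at most

$$\sum_{\bar a\text{ followed by a late mode}}\frac{P^{\rm live}(\bar a)^2}{\zeta P(\bar a)}\le\frac{H^2}{\zeta}\,e^{2\xi+kB-Z^*}=\frac{o(1)}{m}.$$

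By Pinsker's inequality and the bound on locking, the $m$ demonstrations seen by a blind apprentice are within total variation $o(1)$ of $m$ draws from $P_0$, uniformly in $\omega$. Replacing them by such draws changes its expected value by $o(H)$.

*The apprentice gets locked.* After this replacement, the demonstrations are independent of $\omega$. The first $T$ tags of the apprentice's own episode are functions of its own actions. So its first $T$ actions are independent of $\omega$ and of the initial state.

Given these actions, the variables $\ln p^\zeta_t(a_t)$ are independent and lie in $[-B,0]$. Their partial sums have means $\ln g(a_1,\dots,a_j)$. By Hoeffding's inequality and a union bound, the episode is live after $T$ steps with probability $1-o(1)$.

Once locked, the apprentice guesses each successive $a^*_t$ with probability $1/K\le1/2$. Its expected value is therefore at most $T+2+o(H)$, while the expert's is $H$. Lemma 3 completes the proof. $\square$
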